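# Sharp bounds on the scenarios and the degree needed to detect an adjustability gap under box uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** Letting the decisions of a robust linear program adjust to the data may or may not lower its cost. We give necessary and sufficient conditions for a reduction when the uncertainty set is a box and information is revealed in stages. The recourse may be fixed, or uncertain under a condition on the binding constraints. From an optimal static solution we compute an integer $h$, its *excess*. Adjustability lowers the cost if and only if it does so on an explicit set of at most $2^h$ scenarios, and if and only if a polynomial rule of degree at most $\max\{1,h\}$ does. Both bounds are sharp. For two-stage models the test takes $2^h$ times polynomial time, and the base 2 is optimal under the strong exponential time hypothesis. For a nondegenerate static solution of a two-stage model, $h$ is less than the number of here-and-now variables, however many parameters are uncertain. Under regularity conditions we also give exact two-stage tests for polytopes and ellipsoids.

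**Keywords** Robust counterpart · Adjustable robust counterpart · Adjustability gap · Polynomial decision rules · Box uncertainty sets

## 1 Introduction

The robust counterpart (RC) of an uncertain linear program fixes every decision before the data are known. The adjustable robust counterpart (ARC) of Ben-Tal et al (2004) lets some decisions depend on the data, and the affinely adjustable robust counterpart (AARC) requires that dependence to be affine. For a minimization problem their values satisfy $Z_{ARC}\le Z_{AARC}\le Z_{RC}$. The RC is easy to solve, whereas even two-stage feasibility of the ARC is coNP-complete (see Poss et al, 2026). A modeler who has solved the RC would therefore like to know whether there is an *adjustability gap*, $Z_{ARC}<Z_{RC}$.

Haddad-Sisakht and Ryan (2018) approached this question through the constraints that bind at the RC optimum. For box uncertainty and fixed recourse they proposed a sufficient condition for $Z_{AARC}<Z_{RC}$, in which one variable adjusts to one perturbation. They left uncertain recourse and ellipsoids open. A condition based on affine rules cannot be necessary, because a gap may exist although no affine rule helps. Wei and Zhang (2024) later characterized the absence of a gap for polyhedral sets and fixed recourse. They compare deciding before the uncertainty is resolved with deciding after it, and verify their condition by mixed-integer programming.

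We show that, for a box, the effort needed for an exact answer is governed by one integer $h$ computed from the RC solution. When only right-hand sides are uncertain, $h+1$ is at most the number of binding constraints minus the rank of their last-stage coefficient matrix. Our results are as follows.

- A gap exists if and only if a linear program on at most $2^h$ explicit scenarios has value below $Z_{RC}$, and if and only if a rule of degree at most $\max\{1,h\}$ improves on the RC (Theorem 1). Any number of stages is allowed. So is uncertain recourse, under condition (A) of Section 3.
- The degree bound is sharp already with two stages, and the scenario bound is sharp for multistage models. The two-stage running time is optimal under the strong exponential time hypothesis (Theorem 2).
- For fixed recourse, a vector form of the Haddad-Sisakht–Ryan inequality, required of every dual solution, implies $Z_{AARC}<Z_{RC}$. It is also necessary when the solution has no *kinks*, as defined below (Proposition 1).
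- Two-stage models over polytopes and ellipsoids have exact scenario tests, provided the coefficients of each binding constraint are constant over its worst cases. Ellipsoids also need a Slater condition (Theorem 3).

These results concern the existence of a gap. We do not claim that the low-degree rule attains $Z_{ARC}$.

Section 2 sets up the model. Section 3 contains the results, their proofs and two examples. Section 4 treats an application, and Section 5 concludes.

## 2 Preliminaries

Except in Theorem 3, the perturbation $\xi$ ranges over $\chi=[-1,1]^L$, whose vertex set is $V=\{-1,1\}^L$. The non-adjustable vector $x$ lies in a polyhedron $X$, and $y$ is adjustable. The constraints are

$$g_i(\xi;x,y):=a_i(\xi)x+d_i(\xi)y-b_i(\xi)\le 0,\qquad i=1,\dots,m, \tag{1}$$

where $a_i(\xi)=a_i^0+\sum_l\xi^la_i^l$, and likewise for $d_i$ and $b_i$. The recourse is *fixed* if $d_i^l=0$ for all $i$ and all $l\ge1$.

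We minimize $c^Tx$. Sign restrictions on $y$ are included in (1). A cost that involves $y$ or $\xi$ is also written as a constraint, bounded above by an extra component $u$ of $x$.

The perturbations are numbered in the order in which they are revealed, and $y_r$ may depend only on $\xi^1,\dots,\xi^{L_r}$, where $0\le L_r\le L$. Such rules are *nonanticipative*. Variables with $L_r=L$ are *last-stage*. The model is *two-stage* if all of $y$ is last-stage. We define

$$Z_{ARC}=\inf\{c^Tx:\ x\in X,\ y(\cdot)\text{ nonanticipative},\ g_i(\xi;x,y(\xi))\le0\ \ \forall i,\ \forall\xi\in\chi\}. \tag{2}$$

Let $Z_k$ be the value of (2) when $y(\cdot)$ must be a polynomial of degree at most $k$. Thus $Z_0=Z_{RC}$ and $Z_1=Z_{AARC}$.

For a finite set $S\subset\chi$, let $Z(S)$ be the value of (2) with $S$ in place of $\chi$. This is a linear program with one vector $y(\sigma)$ for each $\sigma\in S$. Nonanticipativity requires $y_r(\sigma)=y_r(\sigma')$ whenever $\sigma$ and $\sigma'$ share their first $L_r$ coordinates. For every $k$,

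$$Z(S)\le Z_{ARC}\le Z_k\le Z_{RC}. \tag{3}$$

Throughout, $(\hat x,\hat y)$ is any optimal RC solution. We assume that $c^Tx<Z_{RC}$ for some $x\in X$, since otherwise there is clearly no gap.

Every function on $V$ agrees with a unique multilinear polynomial, and its *degree* is the degree of that polynomial. A multilinear polynomial that is nonpositive at the vertices of a face of $\chi$ is nonpositive on that face.

## 3 Conditions for $Z_{ARC}<Z_{RC}$

Much of the earlier work identifies classes of models without a gap. Examples are constraint-wise uncertainty (Ben-Tal et al, 2004; Marandi and den Hertog, 2018) and certain models with sign restrictions on the data (Bertsimas and Goyal, 2010; Bertsimas et al, 2015). Leclère (2026) answers a related question: in two-stage models with fixed recourse, affine rules are optimal for every right-hand side exactly when the uncertainty set is a simplex or the dual cone of the recourse problem is simplicial. Table 1 lists the tests for an individual instance that are closest to ours.

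**Table 1** Tests for a gap in a given instance

| Paper | Setting | Condition | Verification |
|---|---|---|---|
| Haddad-Sisakht and Ryan (2018) | Box, fixed recourse | Sufficient (see Example 2) | One inequality |
| Wei and Zhang (2024) | Polyhedron, fixed recourse, static versus fully informed decisions | Necessary and sufficient | Mixed-integer programs |
| Theorem 1 | Box, any number of stages, condition (A) | Necessary and sufficient | Linear program with at most $2^h$ scenarios |

Several of our ingredients are known. Hadjiyiannis et al (2011) use binding scenarios to obtain lower bounds of the form $Z(S)$. Postek and den Hertog (2016) and Bertsimas and Dunning (2016) split the uncertainty set so as to separate such scenarios. Recourse variables are eliminated through their multipliers by Bertsimas and de Ruiter (2016) and Zhen et al (2018), and polynomial rules are studied by Bertsimas et al (2011). To our knowledge, the choice of a scenario set that makes the test exact, the bounds in terms of $h$, and their sharpness are new.

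Write $g_i(\xi;\hat x,\hat y)=\gamma_i^0+\sum_l\gamma_i^l\xi^l$ and $s_i^l=\operatorname{sign}\gamma_i^l\in\{-1,0,1\}$.

**Definition 1** Constraint $i$ is *binding* if $\gamma_i^0+\sum_{l\ge1}|\gamma_i^l|=0$. Let $I$ be the set of binding constraints. The slack of $i\in I$ is

$$p_i(\xi)=-g_i(\xi;\hat x,\hat y)=\sum_l|\gamma_i^l|(1-s_i^l\xi^l).$$

Its *worst cases* form the face $F_i=\{\xi\in\chi:p_i(\xi)=0\}$, and we put $I(\xi)=\{i\in I:\xi\in F_i\}$. Constraints $i,j\in I$ *conflict at $l$* if $s_i^ls_j^l=-1$. A set of constraints is *consistent* if it contains no conflict.

For a vertex $\xi$, a constraint $i\in I$ lies in $I(\xi)$ exactly when no $l$ has $s_i^l=-\xi^l$. In particular, $I(\xi)$ is consistent.

Our condition on the recourse, which holds automatically for fixed recourse, is:

**(A)** If $i\in I$, $l\ge1$ and $\gamma_i^l=0$, then $d_i^l=0$.

Under (A), $d_i(\xi)$ has a constant value $\bar d_i$ on $F_i$. Split it as $\bar d_i=(\tilde d_i,e_i)$, where $e_i$ holds the last-stage coefficients. For $R\subseteq I$ define

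$$K(R)=\Big\{\mu\in\mathbb R^I_+:\ \operatorname{supp}\mu\subseteq R,\ \sum_i\mu_ie_i=0\Big\}.$$

If $R'\subseteq R$, then $K(R')$ is a face of $K(R)$. Farkas' lemma states that

$$e_iz\le\beta_i\ \ (i\in R)\ \text{ has a solution } z\iff \mu^T\beta\ge0\ \text{ for all }\mu\in K(R). \tag{4}$$

**Definition 2** A coordinate $l\ge1$ is a *kink* if $\gamma_i^l=0$ and $a_i^l\ne0$ for some $i\in I$. Let $\kappa$ be the number of kinks and let $\nu=\dim K(I)$. The *excess* of $(\hat x,\hat y)$ is

$$h=\nu+\kappa-1.$$

We show after Lemma 1 that $\nu\ge1$. If $E$ is the matrix with rows $e_i$, $i\in I$, then $\nu\le|I|-\operatorname{rank}E$. There are no kinks when only right-hand sides are uncertain.

Let $\bar a_i(\xi)$ be $a_i(\xi)$ with $\xi^l$ replaced by $s_i^l$ whenever $s_i^l\neq0$. It equals $a_i(\xi)$ on $F_i$ and depends only on the kink coordinates.

**Definition 3** For $R\subseteq I$, define the *watched set* $W(R)$ as follows. If $\dim K(R)\ge3$, it is the union of the supports of all $\mu\in K(R)$. If $\dim K(R)\le2$, it is the union of those supports that are consistent.

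Given $\xi\in V$, start with $R=I$ and construct $\rho(\xi)\in V$ by processing $l=1,\dots,L$ in order.

1. If $l$ is a kink, or two members of $W(R)$ conflict at $l$, then *read* $\xi^l$. Set $\rho^l=\xi^l$ and delete from $R$ every $i$ with $s_i^l=-\xi^l$.
2. Otherwise leave $R$ unchanged. Set $\rho^l=-1$ if $s_i^l=-1$ for some $i\in W(R)$, and $\rho^l=1$ if not.

The *test set* is $S^*=\{\rho(\xi):\xi\in V\}$.

**Theorem 1** *Suppose that $\chi$ is the box and that (A) holds at an optimal RC solution with excess $h$. Then $|S^*|\le2^h$, and the following are equivalent:*

1. $Z_{ARC}<Z_{RC}$;
2. $Z(S^*)<Z_{RC}$;
3. $Z_k<Z_{RC}$ *for* $k=\max\{1,h\}$.

*For rational data and a given rational RC solution, these conditions can be decided in time $2^{O(h)}$ times a polynomial in the input length. For two-stage models, $2^h$ times a polynomial suffices.*

The proof uses three lemmas. The first shows that only the worst cases of binding constraints restrict a small step away from the RC solution.

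**Lemma 1** *Assume (A). Let $\hat x+v\in X$ and $c^Tv<0$. Let $w$ be a nonanticipative multilinear rule of degree at most $k$ such that*

$$\bar a_i(\xi)v+\bar d_iw(\xi)\le0\qquad\text{for all }\xi\in V,\ i\in I(\xi). \tag{5}$$

*Then $Z_k<Z_{RC}$.*

*Proof* The left side of (5) is multilinear, so it is nonpositive on all of $F_i$. There it equals the polynomial $\psi_i(\xi)=a_i(\xi)v+d_i(\xi)w(\xi)$.

The $\ell_1$ distance from $\xi\in\chi$ to $F_i$ is $\sum_{l:s_i^l\neq0}(1-s_i^l\xi^l)$, which is at most a constant times $p_i(\xi)$. Since $\psi_i$ is Lipschitz on $\chi$, there is an $M>0$ with $\psi_i\le Mp_i$ on $\chi$ for all $i\in I$. For $0<t\le1/M$,

$$g_i(\xi;\hat x+tv,\hat y+tw(\xi))=-p_i(\xi)+t\psi_i(\xi)\le0.$$

The nonbinding constraints have slack bounded away from zero. Hence a small step $t>0$ is feasible and lowers the cost. □

If $K(I)=\{0\}$, then by (4) every $v$ satisfies (5) with some constant $w$. Lemma 1 would give $Z_0<Z_{RC}$, which is impossible. Hence $\nu\ge1$.

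The second lemma adapts the known argument that affine rules are exact when the dual cone is simplicial (see Leclère, 2026, and the references there).

**Lemma 2** *Let $\dim K(R)\le2$. Let $\beta$ be a polynomial map and $Q$ a finite set such that $\mu^T\beta(\xi)\ge0$ for all $\xi\in Q$ and $\mu\in K(R)$. Then there is a map $z$, obtained from $\beta$ by an affine transformation, with $e_iz(\xi)\le\beta_i(\xi)$ for all $i\in R$ and $\xi\in Q$.*

*Proof* Let $U$ be the union of the supports of the vectors in $K(R)$, and let $E_U$ have rows $e_i$, $i\in U$. Some vector of $K(R)$ is positive on all of $U$. Therefore $K(R)$ spans the left kernel of $E_U$.

The cone has at most two extreme rays, with generators $\mu^j$. Their supports are not nested, so each $\mu^j$ has a positive coordinate $i_j$ at which the other generator, if there is one, vanishes. Put

$$\tau_{i_j}(\xi)=(\mu^j)^T\beta(\xi)/\mu^j_{i_j},$$

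and put $\tau_i=0$ for all other $i$. Then $\tau\ge0$ on $Q$, and $\beta-\tau$ is orthogonal to every generator. Hence $(\beta-\tau)_U$ lies in the range of $E_U$. With $E_U^+$ the pseudoinverse, $z^0=E_U^+(\beta-\tau)_U$ is linear in $\beta$ and satisfies the inequalities indexed by $U$ on $Q$. If $U$ is empty, take $z^0=0$.

By (4), some constant $z^1$ has $e_iz^1\le0$ on $U$ and $e_iz^1\le-1$ on $R\setminus U$. As $Q$ is finite, $z=z^0+Mz^1$ works for large $M$. □

**Lemma 3** *Run the procedure of Definition 3 on $\xi\in V$, and let $R^*$ be the final value of $R$.*

*(a) At most $\nu-1$ coordinates other than kinks are read, so at most $h$ are read in total.*

*(b) $I(\xi)\subseteq R$ throughout.*

*(c) Let $\mu\in K(R^*)$. If $\operatorname{supp}\mu$ is consistent or $\dim K(R^*)\ge3$, then $\operatorname{supp}\mu\subseteq I(\rho(\xi))$.*

*Proof* (a) When a coordinate other than a kink is read, two members of $W(R)$ conflict there, and one of them is deleted. Thus $K(R)$ is replaced by a proper face and its dimension falls. Such a read cannot occur when $\dim K(R)\le1$, because $W(R)$ is then consistent.

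(b) A deleted constraint has $s_i^l=-\xi^l$ for some $l$, so it is not in $I(\xi)$.

(c) At every step $R\supseteq R^*$, so either hypothesis gives $\operatorname{supp}\mu\subseteq W(R)$. If $l$ is read, no member of $R^*$ has $s_i^l=-\rho^l$. If $l$ is not read, no member of $W(R)$ has $s_i^l=-\rho^l$. This proves the inclusion. □

*Proof of Theorem 1* The state of the procedure is determined by the values read so far. It is therefore a binary decision tree, of depth at most $h$ by Lemma 3(a), and $|S^*|\le2^h$. By (3), statement 3 implies statement 1, which implies statement 2. It remains to derive 3 from 2.

*Step 1: the variables before the last stage.* Let $x'$ and $y'(\sigma)$, $\sigma\in S^*$, be feasible for the scenario program, with $c^Tx'<Z_{RC}$. Put $v=x'-\hat x$ and $y'(\sigma)-\hat y=(\tilde w(\sigma),z'(\sigma))$, where $z'$ is the last-stage part. For $i\in I(\sigma)$,

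$$\bar a_i(\sigma)v+\tilde d_i\tilde w(\sigma)+e_iz'(\sigma)=g_i(\sigma;x',y'(\sigma))\le0. \tag{6}$$

For the adjustable variables that are not last-stage, use the direction $\tilde w(\rho(\xi))$. Its component $r$ depends only on $\rho^1,\dots,\rho^{L_r}$, and hence only on the values read among the first $L_r$ coordinates. The indicator of a sequence of such reads is a product of at most $h$ factors $(1\pm\xi^l)/2$ with $l\le L_r$. This direction is therefore nonanticipative and has degree at most $h$.

For $\xi\in V$ and $i\in I$, define

$$f_i(\xi)=\bar a_i(\xi)v+\tilde d_i\tilde w(\rho(\xi)).$$

All kinks are read, so $\bar a_i(\xi)=\bar a_i(\rho(\xi))$, and $f_i(\xi)$ depends only on $\rho(\xi)$. Multiplying (6) by $\mu_i$ and summing gives

$$\mu^Tf(\xi)\le0\qquad\text{whenever }\mu\in K(I)\text{ and }\operatorname{supp}\mu\subseteq I(\rho(\xi)). \tag{7}$$

By Lemma 3(b) and (c), this applies to every $\mu\in K(I(\xi))$.

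*Step 2: the last stage.* We need a function $z$ on $V$, of degree at most $\max\{1,h\}$, such that

$$f_i(\xi)+e_iz(\xi)\le0\qquad\text{for all }\xi\in V,\ i\in I(\xi). \tag{8}$$

Cut each path of the decision tree at the first moment when $\dim K(R)\le2$. This may be before any read. If there is no such moment, keep the whole path. The truncated paths partition $V$ into subcubes.

Consider one subcube $Q$, defined by $N$ reads, and let $R_Q$ be the value of $R$ at the end of its truncated path. Then $I(\xi)\subseteq R_Q$ for $\xi\in Q$. At most $h-N$ further coordinates are read, so on $Q$ the function $f$ has degree at most $h-N$. There are two cases.

Suppose first that $\dim K(R_Q)\ge3$. Then the path is complete and $f$ is constant on $Q$. Lemma 3(c) and (7) give $\mu^Tf\le0$ for all $\mu\in K(R_Q)$. By (4), a constant $z_Q$ satisfies (8) on $Q$. Its product with the indicator $\mathbf 1_Q$ has degree at most $N\le h$.

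Suppose next that $\dim K(R_Q)\le2$. Let $\mu$ generate an extreme ray of $K(R_Q)$, and let $\xi\in Q$. Either $\mu^Tp(\xi)>0$, or $\mu\in K(I(\xi))$ and (7) gives $\mu^Tf(\xi)\le0$. There are finitely many rays and vertices. Hence, for large $M$, the map $\beta=Mp-f$ satisfies the hypothesis of Lemma 2 on $Q$.

The lemma gives a map $z_Q$ of degree at most $\max\{1,h-N\}$ with $f_i+e_iz_Q\le Mp_i$ on $Q$ for $i\in R_Q$. Since $p_i(\xi)=0$ for $i\in I(\xi)$, inequality (8) holds on $Q$.

The product $\mathbf 1_Qz_Q$ has degree at most $\max\{N+1,h\}$. If $N=0$, this is $\max\{1,h\}$. If $N>0$, every read before the cut was made while $\dim K(R)\ge3$. Each read of a coordinate other than a kink lowers the dimension, so there were at most $\nu-2$ of them. Thus $N+1\le\kappa+\nu-1=h$.

In all cases, $z=\sum_Q\mathbf 1_Qz_Q$ satisfies (8) and has degree at most $\max\{1,h\}$. Last-stage variables may depend on all of $\xi$. The multilinear extension of $(\tilde w\circ\rho,z)$ therefore meets the hypotheses of Lemma 1, and statement 3 follows.

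*Step 3: running time.* The tree has at most $(L+1)2^h$ nodes, counting one for each coordinate processed. At each node, linear programming gives $\dim K(R)$ and $W(R)$ in polynomial time. The scenario program has size $2^{O(h)}$ times a polynomial.

In a two-stage model, the feasible $x$ of that program form the intersection of $X$ with at most $2^h$ projections of polyhedra of polynomial size. This set is described by inequalities of polynomial encoding length, and it can be separated with one linear program per scenario. Linear optimization over such a polyhedron needs only polynomially many separation calls (Grötschel et al, 1988). This gives the stated time. □

The excess is small in nondegenerate models with few early decisions. Let $n_0$ be the number of components of $x$ and $y$ that are not last-stage, including $u$ if it is present. For each kink $l$, select a constraint $i$ that makes it a kink. Call $(\hat x,\hat y)$ *nondegenerate* if, for some such selection, the vectors $(a_i^l,0)$ together with the vectors $(\bar a_i(0),\bar d_i)$, $i\in I$, are linearly independent.

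**Corollary 1** *Under the hypotheses of Theorem 1:*

*(a) A nondegenerate solution has $h\le n_0-1$. If only right-hand sides are uncertain, every optimal RC solution is nondegenerate for all $b^0$ outside a finite union of hyperplanes.*

*(b) If $h\le1$, then $Z_{ARC}<Z_{RC}$ if and only if $Z_{AARC}<Z_{RC}$.*

*(c) If $h=0$, then $K(I)$ is spanned by one vector $\mu$, and a gap exists if and only if two constraints in $\operatorname{supp}\mu$ conflict.*

*Proof* (a) The $|I|+\kappa$ independent vectors form a matrix of rank at most $n_0+\operatorname{rank}E$. Hence $\nu+\kappa\le|I|-\operatorname{rank}E+\kappa\le n_0$.

With right-hand-side uncertainty, a binding constraint satisfies $a_i\hat x+d_i\hat y=b_i^0-\sum_{l\ge1}|b_i^l|$. A linear dependence among the binding rows therefore places $b^0$ on a hyperplane. One hyperplane for each dependent set of rows suffices.

(b) This is Theorem 1 with $k=1$.

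(c) Here $\nu=1$ and $\kappa=0$. Nothing is read, and $S^*=\{\sigma\}$.

If $\operatorname{supp}\mu$ contains a conflict, then $K(I(\sigma))=\{0\}$. By (4), any improving direction in $X$ extends to a direction that respects the constraints tight at $\sigma$. Thus $Z(S^*)<Z_{RC}$.

If $\operatorname{supp}\mu$ is consistent, Lemma 3(c) gives $\operatorname{supp}\mu\subseteq I(\sigma)$. Suppose that $Z(S^*)<Z_{RC}$. Then $f$ is constant, and (7) and (4) yield a constant direction satisfying (5). Lemma 1 gives the contradiction $Z_0<Z_{RC}$. □

In case (c), $\mu$ is proportional to the optimal multiplier vector of the RC. Indeed, that vector lies in $K(I)$ by stationarity in the last-stage variables, and it is nonzero because the cost falls below $Z_{RC}$ on $X$. So when $h=0$, the presence of two constraints with positive multipliers and opposite worst cases is by itself necessary and sufficient.

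We next show that the bounds in Theorem 1 cannot be lowered. The strong exponential time hypothesis (SETH; see Impagliazzo and Paturi, 2001) implies that satisfiability of formulas in conjunctive normal form with $n$ variables cannot be decided in time $(2-\varepsilon)^n$ times a polynomial, for any $\varepsilon>0$.

**Theorem 2** *The following hold for box uncertainty confined to the right-hand sides.*

*(a) For each $n\ge2$ there is a two-stage instance with $h=n$ and $Z_{ARC}<Z_{n-1}=Z_{RC}$.*

*(b) For each $n\ge1$ there is a multistage instance with $h=n$ and no gap, in which $Z(S)<Z_{RC}$ for every $S\subset\chi$ with fewer than $2^n$ points.*

*(c) Deciding whether $Z_{ARC}=Z_{RC}$ is NP-hard for two-stage models. Under SETH, it cannot be done in time $(2-\varepsilon)^h$ times a polynomial, for any $\varepsilon>0$.*

*Proof* Take a formula in $n$ variables $\xi^l\in\{-1,1\}$, with nonempty clauses $C$ in which no variable is repeated. Let $\mathcal C(l,s)$ be the set of clauses satisfied by setting $\xi^l=s$. With $y$ and $z$ last-stage, minimize $u$ subject to

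$$\sum_ly_l-\tfrac12\sum_Cz_C\le u,\qquad \sum_{C\in\mathcal C(l,s)}z_C-y_l\le1-s\xi^l\quad(l\le n,\ s=\pm1),\qquad z\ge0. \tag{9}$$

For a static solution, averaging the two constraints for each $l$ at their worst cases gives $\sum_ly_l\ge\frac12\sum_C|C|z_C$. Hence $Z_{RC}=0$. This value is attained at the origin, where every constraint is binding.

At the origin, the multipliers in $K(I)$ satisfy

$$\mu_{l,1}+\mu_{l,-1}=\mu_0,\qquad \mu_C=\sum_{(l,s):\,C\in\mathcal C(l,s)}\mu_{l,s}-\tfrac12\mu_0 .$$

They are determined by $\mu_0$ and the $\mu_{l,1}$. Thus $h\le n$, and the same bound holds at any other optimal solution. If each clause has at least two literals, then $\mu_0=1$ and $\mu_{l,s}=\frac12$ give a strictly positive vector, so $h=n$ at the origin.

Let $t_C(\xi)$ be the number of true literals of $C$ at $\xi\in V$. The constraints with $s=\xi^l$ show that every feasible rule satisfies

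$$u\ge\sum_C\big(t_C(\xi)-\tfrac12\big)z_C(\xi)\qquad(\xi\in V). \tag{10}$$

If the formula is satisfiable, (10) gives $Z_{ARC}=0$. If it is not, choose at each vertex one false clause $C$, set $z_C=1$, and set all other adjustable variables to zero. This satisfies (9) with $u=-\frac12$ on $V$, and its multilinear extension does so on $\chi$. So there is no gap exactly when the formula is satisfiable. Since $h\le n$, this proves (c).

For (a), take all $2^n$ clauses of length $n$. The formula is unsatisfiable and $h=n$. On $V$ we have $(-1)^{t_C(\xi)}=\pm\prod_l\xi^l$, with a sign depending only on $C$. If $z_C$ has degree less than $n$, it follows that $\sum_{\xi\in V}(-1)^{t_C(\xi)}z_C(\xi)=0$. Summing (10) over $V$ gives

$$2^nu\ge\sum_C\sum_{\xi\in V}\Big(t_C(\xi)-\tfrac12+\tfrac12(-1)^{t_C(\xi)}\Big)z_C(\xi)\ge0,$$

because the coefficient vanishes for $t_C\in\{0,1\}$ and is positive otherwise. Hence $Z_{n-1}=0$.

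For (b), let $L=n$, let $y_l$ depend on $\xi^1,\dots,\xi^{l-1}$, and let $z$ be last-stage. Minimize $u$ subject to

$$\sum_lz_l\le u,\qquad \pm(y_l-\xi^l)\le z_l\quad(l\le n).$$

The RC optimum is $y=0$, $z=\mathbf 1$, $u=n$. All constraints bind there, and $\nu=n+1$, so $h=n$. Choosing each $\xi^l=\pm1$ in turn with $\xi^ly_l\le0$ forces $z_l\ge1$. Thus $Z_{ARC}=n$.

Now let a finite set $S$ omit a vertex $\sigma$. Put $\varepsilon_l=2^l\varepsilon$. Choose $\varepsilon>0$ so small that $\varepsilon_n\le1$ and $\sigma^l\xi^l\le1-2\varepsilon_l$ whenever $\xi\in S$ and $\xi^l\ne\sigma^l$. Set $y_l=-\varepsilon_l\sigma^l$ if the first $l-1$ coordinates agree with $\sigma$, and $y_l=0$ otherwise. Set $z_l=|y_l-\xi^l|$. If $\xi\in S$ first differs from $\sigma$ at $l$, then

$$\sum_jz_j\le\sum_{j<l}(1+\varepsilon_j)+(1-\varepsilon_l)+(n-l)=n-2\varepsilon .$$

Hence $Z(S)<n$. □

The cone in part (a) is the cone over the cropped cube of Chvátal et al (1989). The argument parallels the known fact that this polytope has Sherali–Adams rank $n$ (Laurent, 2003).

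We now return to the inequality of Haddad-Sisakht and Ryan (2018). Assume fixed recourse, and write $d_i$ for $d_i^0$. Let $\Lambda$ be the set of optimal multiplier vectors $\lambda\ge0$ of the robust constraints $\max_{\xi\in\chi}g_i\le0$. Let $\Delta_q$ be the space of vectors $\delta$ with $\delta_r=0$ whenever $y_r$ may not depend on $\xi^q$.

**Proposition 1** *For fixed recourse and box uncertainty, suppose that for every $\lambda\in\Lambda$ there are $q$ and $\delta\in\Delta_q$ with*

$$\sum_i\lambda_i|\gamma_i^q+d_i\delta|<\sum_i\lambda_i|\gamma_i^q|. \tag{11}$$

*Then $Z_{AARC}<Z_{RC}$. If $\kappa=0$, the converse holds. If $\kappa=0$ and $\nu\le2$, the condition is also equivalent to $Z_{ARC}<Z_{RC}$.*

*Proof* With $y=\pi^0+\sum_l\xi^l\pi^l$ and $\pi^l\in\Delta_l$, the AARC is a polyhedral convex program with constraints

$$a_i^0x+d_i\pi^0-b_i^0+\sum_l|a_i^lx-b_i^l+d_i\pi^l|\le0.$$

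The static point $(\hat x,\hat y,0)$ is optimal for it exactly when it minimizes the Lagrangian for some $\lambda\ge0$ supported on $I$. Fixing $\pi^l=0$ for all $l\ge1$ shows that such a $\lambda$ lies in $\Lambda$. Varying only $\pi^q$ shows that it admits no solution of (11). This proves the first claim.

Conversely, let $\kappa=0$, and suppose that some $\lambda\in\Lambda$ admits no solution of (11). Near the static point, each absolute value with $i\in I$ is either affine or independent of $x$. Locally, and up to a constant, the Lagrangian is therefore the RC Lagrangian plus $\sum_l\sum_i\lambda_i|\gamma_i^l+d_i\pi^l|$. The static point minimizes the RC Lagrangian and the sum over $i$ for each $l$. It is thus a local minimizer, and a global one by convexity.

The last claim follows from Corollary 1(b). □

Inequality (26) of Haddad-Sisakht and Ryan (2018) is (11) with one nonzero component of $\delta$ and a single $\lambda$. Their objective term appears here through the cost constraint.

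Finally, consider a two-stage model over a compact convex set $\chi$, again with an optimal RC solution $(\hat x,\hat y)$. Put $p_i(\xi)=-g_i(\xi;\hat x,\hat y)$, let $I$ index the constraints with $\min_\chi p_i=0$, and let $F_i$ be the zero set of $p_i$ in $\chi$. Call a constraint *uncertain* if its data depend on $\xi$.

**Theorem 3** *Suppose that the model is two-stage and that $(a_i(\xi),d_i(\xi))$ has a constant value $(\bar a_i,\bar d_i)$ on $F_i$ for each $i\in I$. Suppose also that $\chi$ is a polytope, or that some static feasible solution satisfies every uncertain constraint strictly on $\chi$.*

*Let $S\subset\chi$ be finite and nonempty. Suppose that $S$ meets $\bigcap_{i\in\operatorname{supp}\mu}F_i$ for each extreme ray $\mu$ of $K(I)$ for which this intersection is nonempty. Then $Z_{ARC}<Z_{RC}$ if and only if $Z(S)<Z_{RC}$.*

*For a polytope, $\binom{|I|}{\nu-1}$ scenarios suffice. For an ellipsoid, $|I|$ scenarios suffice, whatever the value of $\nu$.*

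*Proof* Only the "if" part needs proof. Take a scenario solution $(x',y'(\sigma))$ with $c^Tx'<Z_{RC}$. In the polytope case, put all $\varepsilon_i=0$. Otherwise, mix in a small amount of the strictly feasible solution. The cost stays below $Z_{RC}$, and each uncertain constraint acquires a slack $\varepsilon_i>0$ on $S$. Put $\varepsilon_i=0$ for the remaining constraints. In both cases let $v=x'-\hat x$.

Let $J\subseteq I$ have a common worst case. Each extreme ray $\mu$ of $K(J)$ is an extreme ray of $K(I)$, and some $\sigma\in S$ is a worst case for its whole support. Summing the constraints at $\sigma$ with weights $\mu$ gives $\sum_i\mu_i(\bar a_iv+\varepsilon_i)\le0$. By (4), some $z_J$ satisfies $\bar a_iv+\bar d_iz_J\le-\varepsilon_i$ for all $i\in J$.

For $i\in J$, the affine function $\psi_{iJ}(\xi)=a_i(\xi)v+d_i(\xi)z_J$ is at most $-\varepsilon_i$ on $F_i$. We claim that $\psi_{iJ}\le Mp_i$ on $\chi$ for some $M$.

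- For a polytope, it suffices to check the finitely many vertices.
- If $\varepsilon_i>0$, then $p_i$ is bounded away from zero on the compact set where $\psi_{iJ}\ge0$.
- If the constraint is not uncertain, $\psi_{iJ}$ is a nonpositive constant.

By compactness there is an $\eta>0$ such that nonbinding constraints have slack greater than $\eta$, and $J(\xi)=\{i\in I:p_i(\xi)\le\eta\}$ has a common worst case for every $\xi$. There are finitely many vectors $z_J$. Hence $\hat x+tv$ and $y(\xi)=\hat y+tz_{J(\xi)}$ are feasible for small $t>0$, and they lower the cost.

For the counts, each extreme ray of $K(I)$ is determined by $\nu-1$ of its sign constraints. On an ellipsoid each $F_i$ is a single point or all of $\chi$, so one point from each $F_i$ suffices. □

**Remark 1** Condition (A) cannot simply be omitted from Theorem 1. Minimize $-x$ over $0\le x\le1$ subject to $x\le\xi y$, with $\xi\in[-1,1]$. The scenario $\xi=0$ shows that $Z_{ARC}=Z_{RC}=0$. Yet $Z(V)=-1$, so no set of vertices gives a correct test.

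**Example 1** This variant of a standard example on the square (compare Leclère, 2026, Example 1) has a gap that no affine test can find. Minimize $u$ subject to

$$y-u\pm(\xi^1+\xi^2)\le2,\qquad -y-u\pm(\xi^1-\xi^2)\le2.$$

The RC optimum is $y=u=0$, with $\nu=3$ and $h=2$. For an affine rule, averaging each pair of constraints at its two worst cases gives $\pm y(0)\le u$. Thus $Z_{AARC}=0$.

The procedure reads $\xi^1$. The remaining cone is then a ray with inconsistent support, so $\xi^2$ is not read. We obtain $S^*=\{(1,1),(-1,1)\}$ and $Z(S^*)=-1$, which proves that a gap exists. The quadratic rule $y=-\xi^1\xi^2$ attains $u=-1$.

**Example 2** One dual solution is not enough in Proposition 1. Minimize $u$ subject to

$$y+\xi-2\le u,\qquad 2-y-\xi\le u,\qquad y\le x,\qquad x\le y,$$

with nonnegative variables and $\xi\in[-1,1]$. The RC optimum is $x=y=2$, $u=1$.

For the optimal multipliers $(\frac12,\frac12,0,0)$, inequality (11) reads $|1+\delta|<1$, which holds at $\delta=-1$. The structural conditions in Proposition 1 of Haddad-Sisakht and Ryan (2018) also hold. Nevertheless $y(\xi)=x$, so there is no gap. The optimal multipliers $(\frac12,\frac12,\frac12,\frac12)$ reveal this, since they admit no solution of (11). Their proposition therefore needs an additional hypothesis, such as uniqueness of the dual solution.

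## 4 Applications

**Example 3 (Project management)** Consider the time-cost tradeoff model of Cohen et al (2007) on an arbitrary acyclic network. Activity $(i,j)$ has normal duration $T_{ij}(\xi)=\bar T_{ij}+\xi^{ij}\hat T_{ij}$, with $\hat T_{ij}>0$ and $|\xi^{ij}|\le1$. It can be shortened by $y_{ij}\ge0$, down to a minimum duration $M_{ij}$. With event times $t_i$, the uncertain constraints are

$$\begin{aligned}
&\textstyle\sum_{ij}\alpha_{ij}T_{ij}(\xi)+\sum_{ij}\Phi_{ij}y_{ij}+C\,t_n\le u,\\
&T_{ij}(\xi)-y_{ij}\le t_j-t_i,\\
&y_{ij}\le T_{ij}(\xi)-M_{ij}.
\end{aligned}$$

Here $\alpha_{ij}>0$, and we minimize $u$. The start time, due date and sign restrictions are certain.

Suppose that the schedule is chosen after all durations are known, and that the RC solution is nondegenerate. Then $n_0=1$, so $h=0$ for a network of any size.

The cost constraint has multiplier one and is worst when all durations are long. Each precedence constraint is worst when its duration is long, and each crashing limit is worst when its duration is short. Corollary 1 now gives a complete answer: *adjustability lowers the cost if and only if some crashing limit has a positive multiplier in the RC, and in that case an affine rule already lowers it.*

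Haddad-Sisakht and Ryan (2018) verified an improvement in a two-activity instance, where one crashing limit has a multiplier of magnitude 13. The criterion above extends this observation to every network with a nondegenerate RC solution and supplies the converse.

If the durations lie in an ellipsoid instead, only right-hand sides are uncertain, so the coefficient condition of Theorem 3 holds. Provided some static schedule satisfies the uncertain constraints strictly, one linear program decides the question. It has at most one scenario for each binding constraint.

## 5 Conclusion

For box uncertainty, staged information and recourse satisfying (A), the excess $h$ of a static optimum controls the effort needed to detect an adjustability gap. At most $2^h$ scenarios decide the question, and a rule of degree at most $\max\{1,h\}$ lowers the cost whenever any rule does. Neither bound can be reduced in general. In particular, the AARC always detects a gap when $h\le1$, and it can miss one when $h=2$.

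The test is most useful when $h$ is much smaller than the number of uncertain parameters, as in nondegenerate two-stage models with few here-and-now decisions. We have not bounded the share of the gap that a low-degree rule recovers. We also leave open uncertain recourse that violates (A), and whether general polytopes admit a test that runs in time $f(\nu)$ times a polynomial for some function $f$.
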